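# The Smallest BIC Penalty That Prevents Overfitting for Every Design in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Li and Leng (2009) made BIC consistent with a diverging number of parameters by multiplying its penalty by a factor $C_n\to\infty$. We determine how far this factor can be reduced when the errors are normal. Let $\nu_n$ be the number of irrelevant predictors times $P(\chi^2_1>C_n\log n)$. Under a mild growth condition on the dimension and the penalty, the overfitting probability vanishes uniformly over all designs if and only if $\nu_n\to0$. Its supremum over designs is then $\{1+o(1)\}\nu_n$. No eigenvalue condition and no bound on the model size are imposed. For the ordinary BIC, the condition is that the number of irrelevant predictors be $o(\sqrt{n\log n})$. The proof rests on a design-free inequality for the noise that $k$ columns can explain, and we construct designs showing that the exponents in this inequality are optimal.

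KEY WORDS: Best Subset Selection; BIC; Least Favorable Design; Minimal Penalty; Spurious Correlation

## 1. INTRODUCTION

A BIC-type criterion (Schwarz, 1978) charges a price $\lambda$ for each predictor. The price must keep every combination of irrelevant predictors out of the model, while any excess makes weak signals harder to retain. It is therefore natural to ask for the smallest price that is safe for every design.

Wang, Li and Leng (2009), hereafter WLL, took $\lambda=C_n\log n$ with $C_n\to\infty$ and let the number $d$ of predictors diverge. Their key inequality bounds the noise explained per irrelevant predictor by about $2\kappa^{-1}\log d$, where $\kappa$ is a lower bound on the eigenvalues of the design. Chen and Chen (2008) showed that, among models of bounded size, the ordinary BIC is consistent if $d=O(n^a)$ with $a<1/2$. They also used orthogonal columns to explain its failure for much larger $d$. Zhang and Shen (2010) added $2\log\log d$ to the price $2\log d$ of Foster and George (1994). For normal errors, Kim, Kwon and Choi (2012) obtained consistency, under further regularity conditions, when
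$$\lambda-2\log d-\log\log d\to\infty. \tag{1.1}$$
Fan, Shao and Zhou (2018) approximated the maximum spurious correlation of $k$ predictors by a Gaussian supremum, and found its limit law for identity covariance and fixed $k$.

By classical extreme value theory, $d$ orthogonal irrelevant predictors require only
$$\lambda-2\log d+\log\log d\to\infty. \tag{1.2}$$
The gap between (1.1) and (1.2) contains both the Foster–George price and the ordinary BIC with $d=\sqrt n$. Correlated predictors can jointly explain much more noise than they do separately, so it is not clear where in this gap the worst design lies.

We prove that (1.2) suffices for every design, with all subsets competing. Hence the orthogonal lower bound is exactly the limit to which WLL's penalty can be reduced. Section 2 states the results, Section 3 gives examples, and Section 4 concludes. Proofs are in the Appendix.

## 2. THE OVERFITTING THRESHOLD

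### 2.1. The BIC Criterion

Let $\mathbb Y=\mathbb X\beta_0+\varepsilon$, where $\mathbb X$ is a fixed $n\times d$ matrix and $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma>0$ fixed. A random design independent of $\varepsilon$ is handled by conditioning. The true model $\mathcal S_T$ is the support of $\beta_0$, the full model is $\mathcal S_F$, and $d_1=d-|\mathcal S_T|$. With $\mathrm{SSE}_{\mathcal S}$ the residual sum of squares of model $\mathcal S$, WLL's criterion is
$$\mathrm{BIC}_{\mathcal S}=\log(\mathrm{SSE}_{\mathcal S}/n)+|\mathcal S|\lambda_n/n,\qquad \lambda_n=C_n\log n .$$
Write $p(\lambda)=P(\chi_1^2>\lambda)$ and $\nu_n=d_1p(\lambda_n)$. The overfitting event is
$$O_n=\{\mathrm{BIC}_{\mathcal S}\le \mathrm{BIC}_{\mathcal S_T}\text{ for some }\mathcal S\supsetneq\mathcal S_T\}.$$

### 2.2. The Main Challenge

For $x_1,\dots,x_d\in\mathbb R^n$ and $T\subset\{1,\dots,d\}$, let $V_T=\mathrm{span}\{x_j:j\in T\}$ and let $P_T$ be the projection onto $V_T$. For $z\sim N(0,I_n)$, put
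$$M_k=\max_{|T|=k}\|P_Tz\|^2/k,\qquad M=\max_{1\le k\le d}M_k .$$
Up to variance estimation, $O_n$ is the event $M\ge\lambda_n$ for the irrelevant columns, adjusted for the relevant ones.

Let $\nu=dp(\lambda)$. For linearly independent columns and fixed $k$, the expected number of $k$-sets with $\|P_Tz\|^2>k\lambda$ is of order $\nu^k\lambda^{k-1}$. When $\lambda=2\log d$, this diverges for every $k\ge3$. A union bound over models therefore cannot reach (1.2).

Our proof attaches one test direction to each predictor. It shows that, outside a small event, the scores of an overfitting set along these directions are on average close to the largest value that $d$ normal variables can take. This confines the noise to a thin region. A separate geometric lemma controls the extra volume created by nearly collinear columns.

### 2.3. Technical Conditions

Theorems 1 and 2 need no conditions on the design. The results on BIC use the following.

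(A1) $d_1\ge1$, $\lambda_n\ge1$, and $\lambda_n(d+\lambda_n^2)/n\to0$.

(A2) $\Delta_n/(d\lambda_n)\to\infty$, where $\Delta_n=\sigma^{-2}\min_{\mathcal S\not\supset\mathcal S_T}\min_b\|\mathbb X\beta_0-\mathbb X_{\mathcal S}b\|^2$.

The rate in (A1) holds under WLL's dimension condition (C3) if, for example, $C_n=O(\log n)$. Condition (A2) serves only to exclude underfitting. It follows from their (C4) when the eigenvalues of $\mathbb X^\top\mathbb X/n$ are bounded away from zero.

### 2.4. Bounds on the Overfitting Effect

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n$ and $d$, all $x_1,\dots,x_d\in\mathbb R^n$, all $k\le d$, and all $\lambda>0$ with $\nu=dp(\lambda)\le1$,*
$$P(M_k>\lambda)\le\{C\nu\log^{3/2}(e/\nu)\}^k, \tag{2.1}$$
$$P(M>\lambda)\le\nu+C\nu^2\log^3(e/\nu). \tag{2.2}$$

To first order in $\nu$, searching all $2^d$ models thus costs no more than the Bonferroni bound for $d$ single tests. In particular, $M\le2\log d-\log\log d+O_p(1)$ uniformly over designs as $d\to\infty$.

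**Theorem 2.** *Fix $k\ge2$ and $\nu\in(0,1]$, and let $\lambda$ solve $dp(\lambda)=\nu$. There is $c_k>0$, depending only on $k$, such that*
$$\liminf_{d\to\infty}\ \sup_{x_1,\dots,x_d\in\mathbb R^{d+k}}P(M_k>\lambda)\ge c_k\,\nu^k\log^{3(k-1)/2}(e/\nu).$$

Taking $k$ large and then $\nu$ small shows that the power of $\nu$ in (2.1) cannot be raised, and that the exponent $3/2$ cannot be lowered.

### 2.5. BIC with Unpenalized Estimators

**Theorem 3.** *Assume normal errors and (A1). Then $\sup_{\mathbb X}P(O_n)\to0$ if and only if $\nu_n\to0$, the supremum being over all $n\times d$ matrices. If $\nu_n\to0$, then*
$$\sup_{\mathbb X}P(O_n)=\{1+o(1)\}\nu_n,$$
*and orthogonal designs attain this value asymptotically.*

**Remark 1.** If $d_1\to\infty$, then $\nu_n\to0$ is condition (1.2) with $d_1$ in place of $d$. For $C_n=1$ it reads $d_1=o(\sqrt{n\log n})$. For $\lambda_n=2\log d$ with $d\to\infty$, the overfitting probability is at most $\{1+o(1)\}(\pi\log d)^{-1/2}$ under every design.

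### 2.6. BIC with Shrinkage Estimators

Let $\hat\beta_t$ be a family of estimators, with supports $\mathcal S_t$ and residual sums of squares $\mathrm{SSE}_t$. As in WLL, let $\hat t$ minimize $\mathrm{BIC}_t=\log(\mathrm{SSE}_t/n)+|\mathcal S_t|\lambda_n/n$.

**Theorem 4.** *Assume normal errors, (A1), (A2), and $\nu_n\to0$. Then $\mathcal S_T$ is the unique minimizer of $\mathrm{BIC}_{\mathcal S}$ with probability tending to one. If, in addition, some sequence $t_n$ satisfies $P(\mathcal S_{t_n}=\mathcal S_T)\to1$ and $\mathrm{SSE}_{t_n}-\mathrm{SSE}_{\mathcal S_T}=O_p(1)$, then $P(\mathcal S_{\hat t}=\mathcal S_T)\to1$.*

**Remark 2.** The $O_p(1)$ requirement is stronger than WLL's $o_p(\log n)$. It holds whenever $\hat\beta_{t_n}$ equals the oracle estimator with probability tending to one, as in their discussion of SCAD.

## 3. EXAMPLES

Below, $e_0,e_1,\dots,e_d$ are orthonormal.

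**Example 1 (orthogonal design).** If $x_j=e_j$, then $P(M>\lambda)=1-\{1-p(\lambda)\}^d\ge1-e^{-\nu}$. This classical bound matches (2.2) to first order.

**Example 2 (equal correlations).** Let $x_j=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_j$ with fixed $0<\rho<1$, the correlation pattern of WLL's simulations. Single predictors give only $M_1=\{2(1-\rho)+o_p(1)\}\log d$. However, $V_{\{i,j\}}$ contains $e_i-e_j$. Searching half the indices for $\langle z,e_i\rangle>\sqrt\lambda$ and the other half for $\langle z,e_j\rangle<-\sqrt\lambda$ gives
$$P(M_2>\lambda)\ge[1-\exp\{-\lfloor d/2\rfloor p(\lambda)/2\}]^2 .$$
Together with Theorem 1, this yields $M=2\log d-\log\log d+O_p(1)$. Hence $M/M_1\to_p(1-\rho)^{-1}$, the reciprocal of the smallest eigenvalue. So WLL's factor $\kappa^{-1}$ is needed when $M$ is compared with $M_1$, although it can be removed from the final bound on $M$.

**Example 3 (simplex design).** Let $h_1,\dots,h_k$ sum to zero and span a $(k-1)$-dimensional space orthogonal to the $e_j$. Split the indices into $k$ nearly equal classes, and put $x_j=h_a+\epsilon e_j$ for $j$ in class $a$. For small $\epsilon$, these designs prove Theorem 2.

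## 4. CONCLUDING REMARKS

The proof uses normality, and its absolute constants are very large. The necessity in Theorem 3 concerns the worst design, and a particular design may tolerate a smaller penalty. We have not determined the exact worst-case probability when $\nu$ stays away from zero. Theorem 1 allows $d>n$, so with known variance it controls overfitting without (A1).

## APPENDIX

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are absolute. We write $\gamma$ for the standard normal law, $\gamma_W$ for that law on a subspace $W$, and $\|\cdot\|_m$ for the $L^m$ norm. Inequalities between measures hold setwise. We use four standard facts; for (F1), see Boucheron, Lugosi and Massart (2013, Chapter 5).

**(F1)** If $f$ is $a$-Lipschitz and $g\sim\gamma$, then $Ee^{f(g)-Ef(g)}\le e^{a^2/2}$. Hence, for $t\ge1$, a nonnegative 1-Lipschitz $f(g)$ is within $C\sqrt t$ of $\|f(g)\|_2$ with probability at least $1-e^{-t}$.

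**(F2)** The unit ball of a $D$-dimensional normed space has a $1/2$-net of at most $5^D$ points.

**(F3)** If $Y\ge0$ and $Ee^Y\le e^h$, then $\|Y\|_m\le h+m$ for $m\ge1$.

**(F4)** For $\lambda\ge1$ and $t\ge0$, we have $e^{-\lambda/2}\le C\sqrt\lambda\,p(\lambda)$, $p(\lambda+t)\le e^{-t/2}p(\lambda)$, and $P(\chi_k^2\ge k\lambda)\le(\lambda e^{1-\lambda})^{k/2}$.

### Appendix A. Two Probabilistic Lemmas

**Lemma 1.** *Let $u,a$ be random vectors. Suppose that the law of $a$ is at most $e^h\gamma$, and that the law of $(u,a)$ is at most $e^h\mu(du)N(u,I)(da)$ for a probability measure $\mu$. Then, for an independent copy $u'$ and any fixed $x$,*
$$Ee^{|\langle u,u'\rangle|/6}\le2e^{2h},\qquad Ee^{|\langle u,x\rangle|/2}\le2e^{h+\|x\|^2/2}.$$

*Proof.* Multiplying $(u,a)$ by an independent random sign preserves the hypotheses. It therefore suffices to prove both bounds without the absolute values and the factor 2. The second follows from the Cauchy–Schwarz inequality on writing $u=a-(a-u)$.

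For the first, take an independent copy $(u',a')$ and put
$$b=(a+a')/\sqrt2,\qquad f_u(b)=e^{\langle u,b\rangle/\sqrt2-\|u\|^2/4},\qquad Z(b)=\int f_u(b)\,\mu(du).$$
The law of $(u,u',b)$ is at most $e^{2h}f_u(b)f_{u'}(b)e^{-\langle u,u'\rangle/2}\mu(du)\mu(du')\gamma(db)$. Hence $E\{e^{\langle u,u'\rangle/2}Z(b)^{-2}\}\le e^{2h}$. The law of $b$ is at most $e^{2h}\gamma$, so $EZ(b)\le e^{2h}$. Hölder's inequality with exponents $3$ and $3/2$ finishes the proof. ∎

**Lemma 2.** *Let $m\ge2$. Let $\xi$ be a random vector and $\Theta$ a random subspace of dimension at most $m$. Suppose their joint law is at most $e^m\pi\otimes\pi'$, for finitely supported probability measures $\pi,\pi'$. Then every random $w\in\Theta$ satisfies*
$$\|\langle\xi,w\rangle\|_{m/2}\le30\Big\{E\int|\langle x,w\rangle|^m\pi(dx)\Big\}^{1/m}.$$

*Proof.* Define the seminorm $N(y)=\{\int|\langle x,y\rangle|^m\pi(dx)\}^{1/m}$, and put $R(x,\Theta)=\sup\{|\langle x,y\rangle|:y\in\Theta,\ N(y)\le1\}$. Every $x$ in the support of $\pi$ annihilates the kernel of $N$. Apply (F2) to $\Theta$ modulo this kernel. Then $R$ is at most twice a maximum over $5^m$ points, so $\int R(x,\Theta)^m\pi(dx)\le10^m$. Thus $\|R(\xi,\Theta)\|_m\le10e$. Now apply the Cauchy–Schwarz inequality to $|\langle\xi,w\rangle|\le R(\xi,\Theta)N(w)$. ∎

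### Appendix B. Sets of Vectors That Nearly Cancel

Lemma 3 combines Maurey's sampling argument (Pisier, 1981) with the Fourier approach to small-ball probabilities (see Halász, 1977). In Lemma 4, the device of hiding a set in a random pool is borrowed from work on sunflowers (Alweiss et al., 2021).

**Lemma 3.** *Let $K$ exceed a large absolute constant, and put $\eta=\log^{-2}K$ and $m=\eta k$. Let $\Pi$ be an $N\times N$ matrix with $0\preceq\Pi\preceq I$ and $N\le Kk$. There is a family $\mathcal D$ of subsets of $\{1,\dots,N\}$ satisfying*
$$\sum_{D\in\mathcal D}K^{-0.7|D|}\le K^{2m}\log K$$
*with the following property. Suppose $\omega$ has support $S$, where $|S|\le k$, $1/4\le|\omega_j|\le1$ on $S$, and $\omega^\top\Pi\omega\le k/\sqrt K$. Then some $D\in\mathcal D$ satisfies $D\subset S$ and $\sum_{j\in S\setminus D}\Pi_{jj}\le m$.*

*Proof.* Let $\psi_j$ be the columns of $\Pi^{1/2}$. Given $\omega$, let $n(\theta)$ count the $j\in S$ with $\Pi_{jj}>\theta$. Since $m\le n(\theta)+m\le k+m$, some $\theta=\eta^{1+3r}$, with integer $0\le r\le C\log\log K$, satisfies
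$$n(\eta^3\theta)+m\le1.4\{n(\theta)+m\}.$$
Note that $1/(\eta\theta)=K^{o(1)}$ as $K\to\infty$.

Let $D'=\{j\in S:\Pi_{jj}>\theta\}$. Let $D''$ consist of all $j\in S$ with $\eta^3\theta<\Pi_{jj}\le\theta$, together with a sample of the remaining elements of $S$. Each is sampled independently with probability $\eta$, and its coefficient is then divided by $\eta$. Unsampled elements are dropped.

The expected sample size is at most $m$, and the expected squared change in $\sum\omega_j\psi_j$ is at most $m\eta\theta$. Fix an outcome in which neither quantity exceeds three times its bound.

Round the coefficients to a symmetric grid $\Omega\subset[-1/\eta,1/\eta]$ that contains $1/4$ and $1$, has mesh at most $\eta\sqrt\theta$, and has at most $K^{0.01}$ points. Since $\Pi\preceq I$, the squared rounding error is at most $m\eta\theta$. Also $k/\sqrt K\le m\eta\theta$. We obtain coefficients $\hat\omega_j\in\Omega$, with $1/4\le|\hat\omega_j|\le1$ on $D'$, such that
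$$|D''|\le0.4|D'|+4m,\qquad\Big\|\sum_{j\in D'\cup D''}\hat\omega_j\psi_j\Big\|^2\le16m\eta\theta. \tag{A.1}$$
Moreover, the sum of $\Pi_{jj}$ over $S\setminus(D'\cup D'')$ is at most $k\theta\le m$.

Define $\mathcal D$ to consist of all disjoint unions $D'\cup D''$ such that, for one of the possible $\theta$, we have $D'\subset\{j:\Pi_{jj}>\theta\}$ and (A.1) holds with coefficients of this kind.

To bound its weight, fix $\theta$ and put $t=1/(\eta\theta)\le K^{0.01}$. Define
$$f_1(g)=K^{-0.55}\sum_{j,w}\cos(\sqrt t\,w\langle g,\psi_j\rangle),\qquad f_2(g)=K^{-1.05}\sum_{j,w}\cos(\sqrt t\,w\langle g,\psi_j\rangle).$$
The first sum runs over $j$ with $\Pi_{jj}>\theta$ and $w\in\Omega$ with $1/4\le|w|\le1$. The second runs over all $j$ and all $w\in\Omega$. By symmetry of $\Omega$, the cosines may be replaced by complex exponentials.

Expand $Ee^{f_1(g)+f_2(g)}$ in powers of $f_1$ and $f_2$, using $Ee^{\mathrm i\sqrt t\langle g,y\rangle}=e^{-t\|y\|^2/2}$. All terms are nonnegative. Keeping those that satisfy (A.1) gives
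$$e^{-8m}\sum_{(D',D'')}K^{-0.55|D'|-1.05|D''|}\le Ee^{f_1(g)+f_2(g)} .$$
We have $f_2\le kK^{-0.04}$. Each cosine in $f_1$ has mean at most $e^{-1/(32\eta)}\le1/K$, so $Ef_1\le kK^{-0.5}$. Since $\Pi\preceq I$, the squared Lipschitz constant of $f_1$ is at most $K^{-1.1}|\Omega|^2tN\le kK^{-0.07}$. By (F1), the right side is at most $e^m$.

Finally, (A.1) gives $K^{-0.7|D'\cup D''|}\le K^{1.4m}K^{-0.55|D'|-1.05|D''|}$. Summing over the possible $\theta$ proves the lemma. ∎

Fix an integer $K_1$ large enough for Lemma 3, and put $K_{i+1}=\lfloor K_i^{1.1}\rfloor$. Let $s\ge0$ be the least integer with $K_{s+1}\ge k^2$.

Let $a_1,\dots,a_d$ be linearly independent, and let $V_T$ denote their spans. For a $k$-set $T$, call $T_0\subset T$ *admissible* if there are coefficients with $1/4\le|\omega_j|\le1$ such that
$$\mathrm{dist}^2\Big(\sum_{j\in T\setminus T_0}\omega_ja_j,\ V_{T_0}\Big)\le k .$$
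Given subspaces $H_1,\dots,H_s$, let $\rho_i=\rho_i(T,T_0)$ be the least codimension of a subspace of $V_T$ on which every $v=\sum_{j\in T} b_ja_j$ satisfies
$$\mathrm{dist}^2(v,H_i)\le\sqrt{K_i}\sum_{j\in T\setminus T_0}b_j^2 . \tag{A.2}$$
Put
$$\mathcal M(T)=\max_{T_0\text{ admissible}}\ \prod_{i=1}^s(K_{i+1}/K_i)^{(\rho_i-|T_0|)_+},$$
with $\mathcal M(T)=1$ if no $T_0$ is admissible.

**Lemma 4.** *There are subspaces with $\dim H_i\le K_ik$ for which $\sum_{|T|=k}\mathcal M(T)^{0.27}\le(Cd/k)^k$.*

*Proof.* The case $s=0$ is immediate. Otherwise, attach an independent uniform draw from $a_1,\dots,a_d$ to each of $K_sk$ positions. Independently, choose a uniformly random chain of sets of positions $S\subset R_1\subset\dots\subset R_s$, with $|S|=k$ and $|R_i|=K_ik$. Let $H_i$ be the span of the vectors on $R_i\setminus S$.

These subspaces are independent of the vectors on $S$, and each $k$-set appears on $S$ with probability $k!/d^k$. It therefore suffices to prove $E\mathcal M(S)^{0.27}\le C^k$, where outcomes with repeated vectors on $S$ contribute zero. We condition on the draws.

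*Extraction.* Given an admissible $T_0\subset S$ with coefficients $\omega$, set $U_{s+1}=T_0$ and proceed for $i=s,\dots,1$. Project the vectors on $R_i\setminus U_{i+1}$ onto $V_{U_{i+1}}^\perp$, and let $G$ be their Gram matrix. Put $\tau=\sqrt{K_i}$ and $\Pi=G(\tau I+G)^{-1}$.

The restriction of $\omega$ to $S\setminus U_{i+1}$ satisfies $\omega^\top\Pi\omega\le\omega^\top G\omega/\tau\le k/\tau$. Lemma 3 supplies a set $D_i\subset S\setminus U_{i+1}$ from a family $\mathcal D(R_i,U_{i+1})$ that depends only on $R_i$ and $U_{i+1}$. Put $U_i=U_{i+1}\cup D_i$ and $J=S\setminus U_i$. Then $\mathrm{tr}\,\Pi_{JJ}\le m_i$, where $m_i=k/\log^2K_i$.

*Codimension.* Since $I-\Pi=\tau(\tau I+G)^{-1}$, the Schur complement formula gives
$$b^\top(I-\Pi_{JJ})^{-1}b\ge\|b\|^2+\tau^{-1}\mathrm{dist}^2\Big(\sum_{j\in J}b_ja_j,\ H_i+V_{U_i}\Big).$$
At most $2m_i$ eigenvalues of $\Pi_{JJ}$ exceed $1/2$. On the span of the other eigenvectors, the squared distance is therefore at most $\tau\|b\|^2$. Adding to $\sum_Jb_ja_j$ an optimal element of $V_{U_i}$, chosen linearly in $b$, produces a subspace on which (A.2) holds. Consequently
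$$\rho_i\le|T_0|+|D_i|+\dots+|D_s|+2m_i .$$
We have $0.27\times1.1<0.3$ and $\prod_iK_i^{m_i}=\exp(k\sum_i1/\log K_i)\le C^k$. It follows that
$$\mathcal M(S)^{0.27}\le1+C^k\sum_{T_0}\ \sum_{D_s\in\mathcal D(R_s,U_{s+1})}\cdots\sum_{D_1\in\mathcal D(R_1,U_2)}1\{U_1\subset S\}\prod_iK_i^{0.3|D_i|}.$$
Here $T_0$ ranges over all sets of positions, and $\mathcal D(R_i,U_{i+1})$ is empty unless $U_{i+1}\subset R_i$.

*Expectation.* Given $R_i,\dots,R_s$, the set $S$ is a uniform $k$-subset of $R_i$. Hence
$$P(U_{i+1}\cup D_i\subset S\mid R_i,\dots,R_s)\le K_i^{-|D_i|}P(U_{i+1}\subset S\mid R_i,\dots,R_s).$$
Apply this bound and Lemma 3 to remove the sums over $D_1,D_2,\dots,D_s$ in turn. Since $\sum_{T_0}P(T_0\subset S)=2^k$, the multiple sum has expectation at most $2^k\prod_{i\le s}K_i^{2m_i}\log K_i$. This is at most $C^k$, because $K_s<k^2$ and $s=O(\log\log k)$. ∎

### Appendix C. Proof of Theorem 1

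We may assume that the $x_j$ are linearly independent. Indeed, replace them by $x_j+\epsilon e_j$, using $d$ new coordinates. As $\epsilon\to0$, the lower limit of each $\|P_Tz\|$ is at least its original value, so Fatou's lemma transfers the bound.

If $\lambda<1$, then $\nu>0.3$ and there is nothing to prove. The case $k=1$ is the union bound. So fix $\lambda\ge1$ and $k\ge2$, and write $p=p(\lambda)$.

On $\mathcal E=\{M_k>\lambda\}$, let $S=S(z)$ be the first $k$-set, in a fixed order, with $\|P_Sz\|^2>k\lambda$. Write $v=P_Sz=\sum_{j\in S}\beta_jx_j$.

The argument is a truncated first moment calculation, in the spirit of Bramson (1978), with the truncation improved iteratively. A *$B$-cover* of an event $F\subset\mathcal E$ assigns to each $k$-set $T$ a subspace $W_T\supset V_T$ of dimension at most $2k$ and a Borel set $A_T\subset W_T$. We require that $P_{W_S}z\in A_S$ for all $z\in F$, and that
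$$\mathrm{cost}(A_T):=\int_{A_T}e^{\|y-P_Ty\|^2/4}\,\gamma_{W_T}(dy)\le e^B\binom dk^{-1}\quad\text{for every }T.$$

**Proposition.** *There is an absolute constant $C_*$ with the following property. Suppose $B\ge C_*k$, $\gamma(F)\ge e^{-B/200}$, and $F$ has a $B$-cover. Then*

(a) *$\gamma(F)\le\{C\nu(B/k)^{3/2}\}^k$;*

(b) *some $F^*\subset F$ with $\gamma(F\setminus F^*)\le e^{-B/200}$ has a $B/2$-cover.*

We first deduce the theorem. Let $\alpha=\gamma(\mathcal E)$ and $B_0=C_*k+200\log(4/\alpha)$. For a large integer $i$, the choice $W_T=A_T=V_T$ is a $2^iB_0$-cover of $\mathcal E$. Repeated use of (b) gives an event with a $B_0$-cover, and the total probability discarded is at most $\alpha/2$.

By (a), the number $a=\alpha^{1/k}$ satisfies $a\le C\nu\log^{3/2}(e/a)$. Either $a\le\nu$ or $\log(e/a)\le\log(e/\nu)$, and (2.1) follows in both cases. Adding $P(M_1>\lambda)\le\nu$ to the bounds for $k\ge2$ gives (2.2) when the ratio of this geometric series is at most $1/2$. Otherwise (2.2) is trivial.

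*Proof of the Proposition.* Put $L=20B$ and $\ell=L/k$.

**Step 1. Consequences of the cover.** Let $F_1=F\cap\{\|P_{W_S}z-v\|^2\le12B\}$. By Markov's inequality, $\gamma(F\setminus F_1)\le e^{-2B}$. Hence $Q=\gamma(\cdot\mid F_1)$ satisfies
$$Q\le e^B\gamma,\qquad Q(S=T)\le e^L\binom dk^{-1}. \tag{A.3}$$

Put $u=v/\sqrt2$ and $a=(z+g)/\sqrt2$, with $g\sim\gamma$ independent of $z$. Under $z\sim\gamma$, the conditional law of $a$ given $P_{W_T}z=y$ is $N(y/\sqrt2,\,I-P_{W_T}/2)$. Its density with respect to $N(P_Ty/\sqrt2,I)$ is at most $2^ke^{\|y-P_Ty\|^2/2}$. Also $\sum_T\gamma_{W_T}(A_T)\le e^B$. So Lemma 1 applies under $z\sim Q$ with $h=9B$, and gives
$$E_{Q\otimes Q}\,e^{|\langle v,v'\rangle|/12}\le e^L,\qquad E_Q\,e^{|\langle v,x\rangle|/12}\le e^{L+\|x\|^2}.$$
Define the closed symmetric convex set
$$\mathcal K=\{x:E_Q\,e^{|\langle v,x\rangle|/12}\le e^{2L}\}.$$
It contains the ball of radius $\sqrt L$, and $Q(v\in\mathcal K)\ge1-e^{-L}$.

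We need two further bounds. For any fixed subspaces $W'_T\supset V_T$ of dimension at most $2k$, and any fixed subspace $H$, each of
$$\|P_{W'_S}z-v\|^2\le CL,\qquad\|P_Hv\|^2\le C(\sqrt{L\dim H}+L) \tag{A.4}$$
fails with $Q$-probability at most $2e^{-L}$.

To see this, condition under $\gamma$ on $P_{W_T}z=y$. Then $\|P_Hz\|^2$ has mean at least $\|P_Hy\|^2+\dim H-2k$. By (F1), outside conditional probability $e^{-2L}$,
$$\|P_{W'_T}(z-y)\|\le C\sqrt L,\qquad(\|P_Hy\|^2+\dim H)^{1/2}\le\|P_Hz\|+C\sqrt L .$$
Integrating over the sets $A_T$ shows that the exceptions have $Q$-probability at most $e^{2B-2L}$. Also $\|P_Hz\|\le\sqrt{\dim H}+C\sqrt L$ outside $Q$-probability $e^{-L}$. Since $\|y-v\|^2\le12B$ on $F_1$, (A.4) follows.

**Step 2. A test direction for each predictor.** Let $G_j=\{v\in\mathcal K,\ j\in S\}$.

If $Q(G_j)\le e^{-L}/d$, put $E_j=G_j$, $q_j=1$ and $\xi_j=0$. Otherwise, choose $q_j>0$ so that $E_j=G_j\cap\{|\beta_j|>q_j\}$ has $Q$-probability exactly $e^{-L}/d$. This is possible because $\beta_j$ has no atoms on $G_j$. In this case put
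$$Q_j=Q(\cdot\mid E_j),\qquad\xi_j=E_{Q_j}(q_jv/\beta_j).$$
By convexity, every $\xi_j$ lies in $\mathcal K$. Write $\omega_j=\beta_j/q_j$ and $\tilde v=\sum_{j\in S}\omega_j\xi_j$.

The event $G=\{v\in\mathcal K\}\setminus\bigcup_jE_j$ has $Q(G)\ge1-2e^{-L}$. On $G$, every $j\in S$ has $Q_j$ defined and $|\omega_j|\le1$. We claim that on $G$, outside $Q$-probability $3e^{-L}$, the following hold for all $j\in S$:
$$\sup_{x\in\mathcal K}|\langle x,\tilde v-v\rangle|\le CkL, \tag{A.5}$$
$$\big|\langle v,\xi_j\rangle-\omega_j\|\xi_j\|^2\big|\le CL, \tag{A.6}$$
$$\|P_{\mathrm{span}\{\xi_i:\,i\in S\setminus\{j\}\}}\,\xi_j\|^2\le CL. \tag{A.7}$$

Draw $z\sim Q(\cdot\mid G)$, a law bounded by $2Q$, and list $S$ in uniformly random order as $j_1,\dots,j_k$. Given these, draw $z_a\sim Q_{j_a}$ independently for $a=1,\dots,k$, and put
$$T_a=S(z_a)\setminus\{j_a\},\qquad y_a=\frac{\beta_{j_a}(z)}{\beta_{j_a}(z_a)}\,v(z_a).$$
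The ratio has modulus at most one. Moreover, $y_a$ has conditional mean $\omega_{j_a}\xi_{j_a}$, and $y_a-\beta_{j_a}(z)x_{j_a}\in V_{T_a}$.

From (A.3) and $d/\binom dk\le k^2/\binom d{k-1}$ we obtain three bounds.

(i) Given $z$ and the order, the law of $T_a$ is at most $e^{3L}$ times the uniform law on $(k-1)$-sets.

(ii) The law of $(j_1,S\setminus\{j_1\})$ is at most $e^{2L}$ times the product of the two uniform laws.

(iii) The law of $z_1$ is at most $e^{4L}Q$, and that of $(z_1,\dots,z_k)$ is at most $e^{3kL}Q^{\otimes k}$.

For (iii), note that $dQ_j/dQ=de^L1_{E_j}$ and that each point lies in at most $k$ of the $E_j$. Combine this with (ii), and with the bound $2e^L(e/d)^k$ on the probability of each value of $(j_1,\dots,j_k)$.

*Proof of (A.5).* Apply Lemma 2 with
$$m=3kL,\qquad w=\sum_ay_a-v,\qquad\Theta=\sum_aV_{T_a},$$
and with $\xi=\xi(z)$ any finitely valued function into $\mathcal K$. The hypothesis follows from (i). For fixed $x\in\mathcal K$, (iii) gives $E\exp\{\sum_a|\langle x,v(z_a)\rangle|/12\}\le e^{5kL}$, so $\|\langle x,w\rangle\|_m\le CkL$ by (F3).

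Since $E(w\mid z)=\tilde v-v$, Jensen's inequality yields $\|\langle\xi,\tilde v-v\rangle\|_{m/2}\le CkL$. Let $\xi$ be a maximizer over finite sets increasing to a dense subset of $\mathcal K$. Monotone convergence and Markov's inequality give (A.5).

*Proof of (A.6).* Take
$$m=5L,\qquad\xi=\xi_{j_1},\qquad w=v-y_1,\qquad\Theta=V_{S\setminus\{j_1\}}+V_{T_1}.$$
By (i) and (ii), Lemma 2 applies with $\pi$ the law of $\xi_j$ for uniform $j$. By (iii) and (F3), $\|\langle x,w\rangle\|_m\le CL$ for $x\in\mathcal K$. Averaging over $z_1$ gives $\|\langle\xi_{j_1},v-\omega_{j_1}\xi_{j_1}\rangle\|_{m/2}\le CL$. Since $j_1$ is uniform on $S$, the probability that (A.6) fails for some $j\in S$ is at most $ke^{-m/2}$.

*Proof of (A.7).* Keep the same $m$, $\xi$ and $\pi$. Let $\Theta=\mathrm{span}\{\xi_i:i\in S\setminus\{j_1\}\}$, and let $w$ be the unit vector along $P_\Theta\xi$, or zero if this projection vanishes. Lemma 2 applies by (ii). For every fixed unit vector $w_0$ we have $\sqrt Lw_0\in\mathcal K$, and so
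$$d^{-1}\sum_j|\langle\xi_j,w_0\rangle|^m\le ke^LE_Q|\langle v,w_0\rangle|^m\le(C\sqrt L)^m .$$
We conclude as for (A.6).

**Step 3. The new cover.** If $\xi_j\ne0$, put $u_j=\xi_j/\|\xi_j\|$ and $a_j=q_jx_j/\|\xi_j\|$. Otherwise put $u_j=0$ and $a_j=x_j$. Take $H_1,\dots,H_s$ from Lemma 4 for these $a_j$.

Let $W'_T=V_T+\mathrm{span}\{\xi_j:j\in T\}$. For $y\in W'_T$, define $v=P_Ty$, $\omega_j$ and $\tilde v$ as before, and put
$$r=y-v,\qquad\zeta_j=\langle y,u_j\rangle,\qquad b_j=\omega_j\|\xi_j\|\qquad(j\in T).$$
All of these are linear in $y$.

Let $\lambda'=\lambda+4L$. Let $F_2$ be the part of $F_1\cap G$ on which (A.5)–(A.7) hold and $y=P_{W'_S}z$ satisfies
$$\max_{j\in S}\zeta_j^2\le\lambda',\qquad\|r\|^2\le CL,\qquad\|P_{H_i}v\|^2\le CL\sqrt{K_i}\quad(i\le s). \tag{A.8}$$
The first condition fails with $Q$-probability at most $e^Bdp(\lambda')\le e^{-L}$, and the others are controlled by (A.4). Since $s\le k$, we get $\gamma(F\setminus F_2)\le2e^{-B}$.

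Let $A'_T$ be the closure of $\{P_{W'_T}z:z\in F_2,\ S(z)=T\}$. Its points satisfy (A.5)–(A.8), $v\in\mathcal K$, $|\omega_j|\le1$ and $\|v\|^2\ge k\lambda$. We shall prove
$$\mathrm{cost}(A'_T)\le(C\ell^{3/2}kp)^k\,\mathcal M(T)^{0.26}. \tag{A.9}$$

This implies the Proposition. Summing (A.9) with Lemma 4 gives $\gamma(F_2)\le(C\nu\ell^{3/2})^k$, which proves (a). For (b), discard from $F_2$ the points with $\mathcal M(S)>e^B$. By Lemma 4, they have probability at most $(C\ell^{3/2})^ke^{-B/100}$. Each remaining $T$ has cost at most $(C\ell^{3/2})^ke^{0.26B}/\binom dk$. Both bounds suffice once $C_*$ is large.

If $L>c\lambda$, then (F4) gives $\mathrm{cost}(A'_T)\le2^{k/2}P(\chi^2_k\ge k\lambda)\le(CLp)^k$, and (A.9) holds. So assume $L\le c\lambda$, with $c$ small.

**Step 4. The set $A'_T$ is thin.** Both $v$ and $r/C$ lie in $\mathcal K$, and $r\perp v$. Hence (A.5) and (A.6) give
$$\sum_jb_j^2=\|v\|^2+O(kL),\qquad\sum_jb_j\zeta_j=\langle y,\tilde v\rangle=\|v\|^2+O(kL).$$
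Therefore
$$\sum_{j\in T}(\lambda'-2b_j\zeta_j+b_j^2)=k\lambda'-\|v\|^2+O(kL)\le CkL. \tag{A.10}$$
Each summand is at least $\lambda'-\zeta_j^2\ge0$, and also at least $(\sqrt{\lambda'}-|b_j|)^2$. In particular, $\|v\|^2\le4k\lambda$.

Put $J=\{j\in T:\lambda/4\le b_j^2\le4\lambda\}$ and $T_0=T\setminus J$. By (A.10), $|T_0|\le CkL/\lambda$, so
$$(2\lambda/L)^{|T_0|}\le C^k. \tag{A.11}$$
Since $v-\sum_Jb_ja_j\in V_{T_0}$, the coefficients $b_j/(2\sqrt\lambda)$ show that $T_0$ is admissible.

Let $\Gamma$ be the Gram matrix of $(u_j)_{j\in J}$. For $j\in J$ we have $\|\xi_j\|^2\ge\lambda/4$. By (A.7), the projection of $u_j$ on the span of the other $u_i$ has squared norm at most $CL/\lambda\le1/2$. Hence $\det\Gamma\ge2^{-k}$.

The same bound gives $\sum_{i\ne j}\Gamma_{ij}^2\le C\|\Gamma\|L/\lambda$ for each $j$. Thus $(\|\Gamma\|-1)^2\le C\|\Gamma\|kL/\lambda$, and so $\|\Gamma\|\le2+CkL/\lambda$. With $\Lambda=\ell+L^2/\lambda$, (A.6) now yields
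$$\sum_{j\in J}(\zeta_j-b_j)^2\le2\|\Gamma\|\|r\|^2+CkL^2/\lambda\le Ck\Lambda. \tag{A.12}$$

Partition $A'_T$ into cells according to the set $J$, the signs of all $b_j$ and $\zeta_j$, and the integers $\lfloor(\sqrt{\lambda'}-|\zeta_j|)\sqrt\lambda/L\rfloor$. By (A.10), these integers are nonnegative and sum to at most $Ck$. So there are at most $C^k$ cells.

Let $\delta$ denote the difference between two points of one cell. By (A.10) and (A.12),
$$|\delta\zeta_j|\le L/\sqrt\lambda,\qquad\|\delta b_J\|^2\le Ck\Lambda,\qquad\|\delta b\|^2\le CkL .$$
Applying (A.5) and (A.6) to both points also gives
$$\|\delta v\|^2=\langle\delta v,\delta\tilde v\rangle+O(kL)=\|\delta b\|^2+O(kL)\le CkL .$$

**Step 5. The volume of a cell.** Put $\mu=\lambda/L^2$, and define quadratic forms on $W'_T$ by
$$\Phi_0(y)=\frac{\|b_J\|^2+\sum_iK_i^{-0.52}\|P_{H_i}v\|^2}{\Lambda}+\frac{\|v\|^2}L+\frac{\|r\|^2}\ell,\qquad\Phi(y)=\Phi_0(y)+\mu\sum_{j\in J}\zeta_j^2 .$$
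Step 4, (A.8) and $\sum_iK_i^{-0.02}\le C$ give $\Phi(\delta y)\le Ck$. Since $k\le\dim W'_T\le2k$, the cell has volume at most $C^k(\det\Phi)^{-1/2}$.

Let $\theta_1\le\dots\le\theta_k$ be the eigenvalues of $\Lambda\Phi_0$ on $V_T$. All are at least $\Lambda/L$, hence at least $L/\lambda$ and at least $1/k\ge K_{s+1}^{-0.52}$. On a subspace where (A.2) holds, $\|v\|^2\le K_i^{0.52}\Lambda\Phi_0(v)$. So at most $\rho_i$ eigenvalues lie below $K_i^{-0.52}$.

Bound the first $|T_0|$ eigenvalues by $L/\lambda$ and use (A.11). Each of the others satisfies
$$\min(1,\theta_l)\ge K_1^{-0.52}\prod_{i\le s:\ \theta_l<K_i^{-0.52}}(K_{i+1}/K_i)^{-0.52}.$$
Consequently $\prod_l\min(1,\theta_l)\ge C^{-k}\mathcal M(T)^{-0.52}$.

Let $\Phi_1$ be $\Phi_0$ with its eigenvalues truncated from above at $1/\ell$. The form $\Phi_0$ is block diagonal in $(v,r)$, and $\Lambda\ge\ell\ge1$. Hence
$$\det\Phi_1\ge(C\ell\Lambda)^{-k}\mathcal M(T)^{-0.52}.$$
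Since $\Phi_1^{-1}\succeq\ell I$, the matrix determinant lemma gives
$$\frac{\det\Phi}{\det\Phi_1}\ge\det(I+\mu\ell\,\Gamma)\ge\max\{1,(\mu\ell)^{|J|}2^{-k}\}\ge4^{-k}(1+\mu\ell)^{|J|}.$$
Now $1+\mu\ell=\mu\Lambda\le2\lambda/L$, so (A.11) lets us replace $|J|$ by $k$ at a cost of $C^k$. We conclude that
$$\det\Phi\ge C^{-k}(\mu/\ell)^k\mathcal M(T)^{-0.52}.$$

Summing over cells, $A'_T$ has volume at most $(C\sqrt\ell\,L/\sqrt\lambda)^k\mathcal M(T)^{0.26}$. On $A'_T$, the normal density times $e^{\|r\|^2/4}$ is at most $e^{-k\lambda/2}\le(C\sqrt\lambda\,p)^k$. This proves (A.9). ∎

### Appendix D. Proof of Theorem 2

Use the design of Example 3. Let $T$ contain, from each class $a$, the index maximizing $\langle z,e_j\rangle$, and call this maximum $\eta_a$. As $\epsilon\to0$, $V_T$ converges to the span of $h_1,\dots,h_k$ and $\sum_{j\in T}e_j$. With $G_a=\sqrt\lambda(\eta_a-\sqrt\lambda)$, we therefore have
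$$\|P_Tz\|^2\to\chi^2_{k-1}+k^{-1}\Big(\sum_a\eta_a\Big)^2\ge k\lambda+\chi^2_{k-1}+2\sum_aG_a,$$
where the chi-square variable and $G_1,\dots,G_k$ are independent.

As $d\to\infty$, Mills' ratio gives $P(G_a\le x)\to\exp\{-\nu e^{-x}/(2k)\}$. Thus $G_a+\log(2k/\nu)$ converges to a standard Gumbel variable, whose density is at least $e^{-1}e^{-x}$ on $x>0$.

Let $Z$ have the gamma distribution with shape $\alpha=k+(k-1)/2$ and unit scale. The lower limit in the theorem is then at least $e^{-k}P\{Z>k\log(2k/\nu)\}$. The bound $P(Z>x)\ge x^{\alpha-1}e^{-x}/\Gamma(\alpha)$, with $\alpha-1=3(k-1)/2$, completes the proof. ∎

### Appendix E. Proofs of Theorems 3 and 4

*Theorem 3.* Let $z=\varepsilon/\sigma$, and let the $x_j$ be the $d_1$ irrelevant columns projected orthogonally to the relevant ones. For $\mathcal S\supset\mathcal S_T$,
$$\mathrm{SSE}_{\mathcal S_T}-\mathrm{SSE}_{\mathcal S}=\sigma^2\|P_{\mathcal S\setminus\mathcal S_T}z\|^2 .$$
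Moreover, $\mathrm{SSE}_{\mathcal S}/\sigma^2$ lies between $\mathrm{SSE}_{\mathcal S_F}/\sigma^2$ and $\mathrm{SSE}_{\mathcal S_T}/\sigma^2$. These are chi-square variables with between $n-d$ and $n$ degrees of freedom.

By (A1), we can choose $r_n\to\infty$ so slowly that $\epsilon_n=d/n+\sqrt{r_n\lambda_n/n}$ satisfies $\epsilon_n\lambda_n\to0$. By (F1), outside an event of probability $2e^{-r_n\lambda_n}=o\{p(\lambda_n)\}$, every such $\mathcal S$ satisfies
$$n\log(\mathrm{SSE}_{\mathcal S_T}/\mathrm{SSE}_{\mathcal S})=\{1+O(\epsilon_n)\}\|P_{\mathcal S\setminus\mathcal S_T}z\|^2 .$$
Hence, for some $\delta_n\to0$ and uniformly in the design,
$$P(M>\lambda_n+\delta_n)-o\{p(\lambda_n)\}\le P(O_n)\le P(M>\lambda_n-\delta_n)+o\{p(\lambda_n)\}.$$
Also $p(\lambda_n\pm\delta_n)/p(\lambda_n)\to1$. If $\nu_n\to0$, then (2.2) and Example 1 give matching bounds $\{1+o(1)\}\nu_n$. If $\nu_n$ stays away from zero along a subsequence, Example 1 shows that $P(O_n)$ does too under an orthogonal design. ∎

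*Theorem 4.* Since $\nu_n\to0$, we have $\lambda_n\to\infty$. For each fixed $r>0$, Theorem 3 also applies with the price $\lambda_n-r$. Hence
$$n\min_{\mathcal S\supsetneq\mathcal S_T}(\mathrm{BIC}_{\mathcal S}-\mathrm{BIC}_{\mathcal S_T})\to_p\infty .$$

The rest follows WLL's comparison with the full model. The projection of $z$ on the column space of $\mathbb X$ has squared norm $O_p(d)=o_p(\Delta_n)$. So, with probability tending to one, every $\mathcal S\not\supset\mathcal S_T$ has $\mathrm{SSE}_{\mathcal S}-\mathrm{SSE}_{\mathcal S_F}\ge\sigma^2\Delta_n/2$, and $\mathrm{SSE}_{\mathcal S_F}\le2n\sigma^2$. Then
$$n(\mathrm{BIC}_{\mathcal S}-\mathrm{BIC}_{\mathcal S_F})\ge\min(n\log2,\ \Delta_n/8)-d\lambda_n>0$$
for large $n$, by (A1) and (A2). Thus $n\min_{\mathcal S\ne\mathcal S_T}(\mathrm{BIC}_{\mathcal S}-\mathrm{BIC}_{\mathcal S_T})\to_p\infty$, which proves the first claim.

The second follows because $\mathrm{BIC}_t\ge\mathrm{BIC}_{\mathcal S_t}$ for every $t$, while $n(\mathrm{BIC}_{t_n}-\mathrm{BIC}_{\mathcal S_T})=O_p(1)$. ∎
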